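# Exact Annealing Conditions for Selection Learning in Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berny showed that selection learning over binary strings follows a gradient dynamical system whose stable vertices are local maxima of the function being optimized. He left open the search for an annealing schedule and for a criterion of convergence to the global maximum. We extend his stability analysis to a time-dependent selection pressure, for which the stability of a vertex is decided by an explicit integral. We deduce a condition on the schedule which forces global convergence for an arbitrary function. For regular schedules it is also necessary, as soon as neighboring strings have different values. The critical schedules are linear in time. We then prove the corresponding results for the stochastic algorithm with finite populations. In particular, we obtain a necessary and sufficient condition on learning rates and population sizes for PBIL to converge almost surely to the global maximum.

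## 1 Introduction

Population-Based Incremental Learning (PBIL), due to Baluja and Caruana [1], samples binary strings from a Bernoulli distribution and moves the probability vector towards the selected strings. Berny [2] derived it from a gradient system with Boltzmann selection and analyzed the stability of the vertices of that system. González, Lozano and Larrañaga [4], Zhang [17] and Rastegar and Hariri [14] obtained similar results for other selection rules. Generic convergence to pure equilibria was proved for related game dynamics by Kleinberg, Piliouras and Tardos [9] and by Mehta, Panageas and Piliouras [12]. In all these systems a strict local maximum attracts, however poor its value.

Global results are of three kinds. Rastegar [13] bounds the probability of converging to the optimum for monotone functions. Costa, Jones and Kroese [3], followed by Wu and Kolonko [16], give conditions for the optimum to be sampled at least once, which does not imply that the distribution converges to it. Finally, sufficient conditions for global convergence are known for modified algorithms. These either reinforce the best string found so far (Gutjahr [5], Margolin [11]) or use importance weights and a fixed exploring distribution (Hu, Fu and Marcus [7], Hu and Hu [8]). For selection learning itself, we know of no counterpart to Hajek's necessary and sufficient condition for simulated annealing [6].

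This paper gives such a condition. Let $f$ be the function, $d$ the Hamming distance and $\beta(t)$ the selection pressure. For regular schedules, we prove that a strict local maximum $y$ is asymptotically stable if and only if
$$\sum_{x:\,f(x)>f(y)}\int_0^\infty \exp\Big(\beta(t)\big(f(x)-f(y)\big)-\big(d(x,y)-1\big)t\Big)\,dt<\infty .$$
For constant $\beta$ this always holds, which is the situation of [2]. If the sum diverges at every non-optimal string, then every interior solution concentrates on the global maxima. No genericity assumption and no exceptional set of initial points are needed. For PBIL with learning rates $\alpha_t$ and population sizes $N_t$, the condition for global convergence becomes
$$\sum_t N_t\,\rho_t^{D-1}\min(\alpha_t,\rho_t)=\infty,\qquad \rho_t=\prod_{s<t}(1-\alpha_s),$$
where $D$ is the largest distance from a non-optimal string to the set of better strings.

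Section 2 sets up the framework. Section 3 treats the stability of vertices and Section 4 global convergence. Section 5 deals with finite populations. Section 6 discusses the hypotheses.

## 2 Statistical Framework

### 2.1 Introduction and Notations

Let $S=\{0,1\}^n$, $\Delta=[0,1]^n$ and $\Omega=(0,1)^n$, with $n\ge2$. For $v\in\Delta$, let $\mu_v$ be the product distribution on $S$ with mean $v$. We write $|\cdot|$ for the $\ell^1$ norm.

The function $f:S\to\mathbf R$ is arbitrary but not constant. Its set of maximizers is $U$, and $\delta>0$ is the smallest difference between two of its distinct values. We put
$$g(x,y)=f(x)-f(y),\qquad Q(y)=\{x\in S: f(x)>f(y)\}.$$
Two strings are *neighbors* if they are at distance 1. A *flat edge* is a pair of neighbors with the same value. A *strict local maximum* is a string better than all its neighbors. The letters $C$ and $c$ denote positive constants which do not depend on time.

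### 2.2 Memory Distributions

In selection learning, $v$ is the mean of a weighted average $\pi$ of the initial distribution and of all distributions selected so far. We call $\pi$ the *memory*. It is only a tool for the analysis, and it controls $\mu_v$ as follows.

**Lemma 1.** *Let $\pi$ be a distribution on $S$ with mean $v$, let $x,y\in S$ and $d=d(x,y)$. Then*
$$\pi(y)^{n-d}\pi(x)^d\le\mu_v(x)\le(1-\pi(y))^d,$$
$$\max\big(1-\pi(y),\,1-\mu_v(y)\big)\le|v-y|\le n(1-\pi(y)).$$

*Proof.* The $i$th factor of $\mu_v(x)$ equals $\pi\{z:z_i=x_i\}$. It is at least $\pi(y)$ if $x_i=y_i$, and lies between $\pi(x)$ and $1-\pi(y)$ otherwise. For the second line, $|v-y|$ is the expectation of $d(\cdot,y)$ under both $\pi$ and $\mu_v$. ∎

In particular, $v\to y$ if and only if $\pi(y)\to1$. Taking $x=y$ also gives $\mu_v(B)\ge(2^{-n}\pi(B))^n$ for every $B\subseteq S$.

## 3 Stability Analysis of Vertices under Annealing

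### 3.1 Introduction and Notations

A *schedule* is a continuous nondecreasing function $\beta:[0,\infty)\to[0,\infty)$ which is not identically zero. It is *regular* if $\beta(t)/t\to0$ or $\beta(t)/\log t\to\infty$. This holds whenever $\beta(t)/t$ has a limit in $[0,\infty]$, hence for all convex and all concave schedules.

Writing $\mu_t=\mu_{v(t)}$, we study the Boltzmann selection system of [2],
$$v'=\boldsymbol E_{\nu_t}(x)-v,\qquad \nu_t(x)=\frac{e^{\beta(t)f(x)}\mu_t(x)}{\boldsymbol E_{\mu_t}(e^{\beta(t)f})}.\tag{1}$$
For constant $\beta$, its orbits are those of the reinforcement and proportional selection systems of [2] applied to the positive function $e^{\beta f}$. Both systems are therefore covered.

The box $\Delta$ and its faces are forward invariant. Each factor $\phi$ of $\mu_t(x)$ satisfies $\phi'\ge-\phi$. Hence $\Omega$ is forward invariant and $\mu_{t+s}(x)\ge e^{-ns}\mu_t(x)$. We define the memory by $\pi_t'=\nu_t-\pi_t$ and $\pi_0=\mu_0$, so that its mean is $v(t)$. Finally, let
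$$G_{x,y}(t)=\exp\big(\beta(t)g(x,y)-(d(x,y)-1)t\big),\qquad I(y)=\sum_{x\in Q(y)}\int_0^\infty G_{x,y}(t)\,dt .$$
Stability is understood in the sense of Liapunov, for solutions starting in $\Delta$ at time 0.

### 3.2 Growth of Better Strings

Fix $y\in S$, write $Q=Q(y)$, and set $V(t)=\sum_{x\in Q}\mu_t(x)e^{\beta(t)g(x,y)}$.

**Lemma 2.** *Let $v(0)\in\Omega$ and $x\in Q$. Then*
$$\pi_{t+1}(Q)\ge\frac{V(t)}{2(e^n+V(t))},\tag{2}$$
$$\int_0^\infty G_{x,y}(s)\frac{\pi_s(y)^n}{1+V(s)}\,ds<\infty\qquad\text{if }d(x,y)\ge2,\tag{3}$$
$$\int_0^t G_{x,y}(s)\frac{\pi_s(y)^n}{1+V(s)}\,ds\le t-\log\pi_0(x)\qquad\text{if }d(x,y)=1.\tag{4}$$

*Proof.* We have $\boldsymbol E_{\mu_t}(e^{\beta g(\cdot,y)})\le1+V(t)$, so $\nu_t(Q)\ge V(t)/(1+V(t))$. Since $\beta$ is nondecreasing, $V(t+s)\ge e^{-n}V(t)$ for $0\le s\le1$. Now (2) follows from $\pi_{t+1}(Q)\ge\int_0^1e^{s-1}\nu_{t+s}(Q)\,ds$.

Let $Y=e^t\pi_t(x)$ and $d=d(x,y)$. By Lemma 1,
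$$Y'=e^t\nu_t(x)\ge Y^d\,G_{x,y}(t)\frac{\pi_t(y)^n}{1+V(t)} .$$
Divide by $Y^d$ and integrate. For $d\ge2$ the left side contributes at most $Y(0)^{1-d}$. For $d=1$, use $Y(t)\le e^t$. ∎

### 3.3 Stability Criterion

**Lemma 3.** *Let $y$ be a strict local maximum, let $\delta_y$ be the minimum of $f(y)-f(z)$ over its neighbors $z$, and let $A(t)=\int_0^t(1-e^{-\delta_y\beta(s)})\,ds$. If $\exp\big(\beta g(x,y)-(d(x,y)-1)A\big)$ is integrable for each $x\in Q(y)$, then $y$ is asymptotically stable.*

*Proof.* The quantity $w=|v-y|$ satisfies $w'=-w+\sum_xd(x,y)\nu_t(x)$. Suppose $w\le1/2$. Then $\mu_t(y)\ge1-w$, so
$$\nu_t(x)\le(1+2w)\,\mu_t(x)\,e^{\beta g(x,y)}.$$
The neighbors of $y$ have total $\mu_t$-mass at most $w$, and $\mu_t(x)\le w^{d(x,y)}$ for all $x$. Therefore
$$w'\le-A'w+Cw^2+C\sum_{x\in Q(y)}e^{\beta g(x,y)}w^{d(x,y)}.$$
All distances in the last sum are at least 2. Put $z=e^Aw$. As long as $z\le1/2$,
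$$z'\le CHz^2,\qquad H=e^{-A}+\sum_{x\in Q(y)}e^{\beta g(x,y)-(d(x,y)-1)A}.$$
Since $\beta$ is not identically zero, $A(t)\ge ct-C$, and $H$ is integrable. If $z(0)\le1/4$ and $4Cz(0)\int H<1$, then $z$ never exceeds $2z(0)$. Thus $w(t)\le2w(0)e^{-A(t)}$. ∎

**Theorem 1.** *Let $f$ be arbitrary and $y\in S$.*

1. *If $I(y)=\infty$, then $y$ is unstable. More precisely, $y$ has a neighborhood in which no solution starting in $\Omega$ stays for all large $t$.*
2. *For a regular schedule, $y$ is asymptotically stable if and only if it is a strict local maximum and $I(y)<\infty$.*

*Proof.* 1. Choose $x\in Q(y)$ with $\int G_{x,y}=\infty$, and let $0<\eta<1$. Suppose that a solution eventually stays in a sufficiently small neighborhood of $y$, depending on $\eta$. By Lemma 1 and (2), $\pi_t(y)^n/(1+V(t))\ge1-\eta$ for all large $t$. If $d(x,y)\ge2$, this contradicts (3). If $d(x,y)=1$, then $\liminf G_{x,y}>1$, and for small $\eta$ it contradicts (4).

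2. Let $y$ be a strict local maximum with $I(y)<\infty$. If $\beta(t)/\log t\to\infty$, then $A(t)\ge t-C$ and Lemma 3 applies. If $\beta(t)/t\to0$, it applies because $A(t)\ge ct-C$.

Conversely, let $y$ be asymptotically stable. Then $I(y)<\infty$ by part 1, which excludes a better neighbor. A neighbor of equal value is excluded too, since the segment joining it to $y$ would consist of singular points. ∎

## 4 Global Convergence

### 4.1 Limits of Solutions

The instability of the non-optimal vertices does not by itself give global convergence. A solution could approach a singular point which is not a vertex, or move forever among strings of equal value. To deal with this we need to compare the integrals $I(y)$.

For $x\in Q(y)$, define the *cost* of the move from $y$ to $x$ as the pair
$$\left(\frac{d(x,y)-1}{f(x)-f(y)},\ d(x,y)-1\right).$$
Costs are ordered lexicographically. A move of cost $(c,k)$ with $k\ge1$ has $G_{x,y}=\exp(k(\beta/c-t))$.

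**Lemma 4.** *Let $G_j=\exp(k_j(\beta/c_j-t))$ for $0\le j\le m$, where $c_j>0$, $k_j\ge1$ and $(c_j,k_j)\le(c_0,k_0)$. If $\int G_0=\infty$, then $\int\min(1,G_0,\dots,G_m)=\infty$.*

*Proof.* If $G_0(t)\ge1$, then $G_0\ge e^{-k_0}$ on $[t,t+1]$. Hence $\int\min(1,G_0)=\infty$, whether or not this happens at arbitrarily large times.

If $c_j=c_0$, then $\min(1,G_j)\ge\min(1,G_0)$. If $c_j<c_0$ and $G_j(t)<1$, then $\beta(t)<c_jt$, so $G_0(t)\le e^{-(1-c_j/c_0)t}$. It follows that $\min(1,G_0,\dots,G_m)\ge\min(1,G_0)-e^{-\gamma t}$ for some $\gamma>0$. ∎

**Theorem 2.** *Let $f$ be arbitrary, $\beta$ unbounded and $v(0)\in\Omega$. There is a string $y$ with $I(y)<\infty$ such that $\nu_t\{f=f(y)\}\to1$. If no other string has the value $f(y)$, then $v(t)\to y$.*

*Proof.* Let $\lambda$ be the largest value of $f$ with $\limsup\pi_t\{f=\lambda\}>0$. Put $S_\lambda=\{f=\lambda\}$ and $Q=\{f>\lambda\}$. The function $V$ is the same for all $y\in S_\lambda$. We have $\pi_t(Q)\to0$, so $V\to0$ by (2).

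Let $m=\pi_t\{f\ge\lambda\}$. Then
$$m'=1-m-\nu_t\{f<\lambda\},\qquad \nu_t\{f<\lambda\}\le e^{-\delta\beta(t)}(2^n/m)^n .$$
For each $\varepsilon>0$ and all large $t$, we thus have $m'\ge\varepsilon/2$ whenever $\varepsilon\le m\le1-\varepsilon$. As $\limsup m>0$, it follows that $m\to1$ and $\pi_t(S_\lambda)\to1$. Consequently $\nu_t\{f<\lambda\}\to0$. Moreover $\mu_t(S_\lambda)$ is bounded away from 0, so $\nu_t(Q)\le V(t)/\mu_t(S_\lambda)\to0$. It remains to find $y\in S_\lambda$ with $I(y)<\infty$.

Suppose there is none. For each $y\in S_\lambda$, choose $x(y)\in Q$ such that $G_y=G_{x(y),y}$ is not integrable, and let $d_y=d(x(y),y)$. The sets
$$B_y=\{t:\ \pi_t(y)\ge2^{-n-1},\ V(t)\le1\},\qquad y\in S_\lambda,$$
cover a half-line. By (3) and (4),
$$\int_{B_y}G_y<\infty\quad\text{if }d_y\ge2,\qquad\int_{B_y\cap[0,t]}e^{\delta\beta}\le C(1+t)\quad\text{if }d_y=1.\tag{5}$$
If all $d_y$ equal 1, summing over $y$ contradicts $\beta\to\infty$.

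Otherwise, let $G$ be the minimum of 1 and of the functions $G_y$ with $d_y\ge2$. Lemma 4 gives $\int G=\infty$, while $\int_{B_y}G<\infty$ when $d_y\ge2$. Now let $d_y=1$. There is $c>0$ such that $G(t)\le e^{-t/2}$ whenever $\beta(t)\le ct$. By (5), the times $t\in B_y\cap[j,j+1]$ with $\beta(t)>ct$ form a set of measure at most $C(2+j)e^{-\delta cj}$, which is summable in $j$. So $\int_{B_y}G<\infty$ for every $y\in S_\lambda$, a contradiction. ∎

For $\beta(t)=ct$, the string $y$ of Theorem 2 satisfies $f(x)<f(y)+(d(x,y)-1)/c$ for every better string $x$. This strengthens local optimality, and places $f(y)$ within $(n-1)/c$ of the maximum.

### 4.2 Critical Schedules

Let $(c^*,k^*)$ be the maximum, over $y\notin U$, of the least cost of a move from $y$ to $Q(y)$. If $c^*=0$, every non-optimal string has a better neighbor, and by Theorem 2 every unbounded schedule gives $\nu_t(U)\to1$. The remaining case is the following.

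**Theorem 3.** *Suppose $c^*>0$, and consider the condition*
$$\int_0^\infty\exp\left(k^*\Big(\frac{\beta(t)}{c^*}-t\Big)\right)dt=\infty.\tag{6}$$

1. *If (6) holds, every solution starting in $\Omega$ satisfies $\nu_t(U)\to1$. If $U=\{x^*\}$, it converges to $x^*$.*
2. *If (6) fails, $\beta$ is regular and $f$ has no flat edge, then the solutions starting in some nonempty open subset of $\Omega$ converge to a non-optimal string.*

*Proof.* 1. Condition (6) forces $\beta$ to be unbounded. Let $y\notin U$ and take a move of least cost from $y$ to some $x$. If $d(x,y)=1$, then $G_{x,y}\ge1$. Otherwise $\int G_{x,y}=\infty$ by Lemma 4. Thus $I(y)=\infty$ for all $y\notin U$, and Theorem 2 applies.

2. Let $y$ attain the maximum defining $(c^*,k^*)$. All moves from $y$ cost at least $(c^*,k^*)$. Hence $y$ has no better neighbor and is a strict local maximum. If some $\int G_{x,y}$ were infinite, Lemma 4 would give (6). So $I(y)<\infty$, and $y$ is asymptotically stable by Theorem 1. ∎

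As an example, take the jump function of width $r$, with $2\le r\le n$. It equals $r+|x|$ if $|x|\le n-r$ or $|x|=n$, and $n-|x|$ otherwise. It has no flat edge, and $(c^*,k^*)=(1-1/r,\,r-1)$. A schedule equal to $(1-1/r)t-b\log t$ for large $t$ brings all interior solutions to the optimum if and only if $b\le1/r$.

We can also describe all the schedules of the kind sought in [2, Section 3.2].

**Corollary 1.** *A schedule makes every solution starting in $\Omega$ converge to the maximizer, for every $f$ with a unique maximizer, if and only if $\limsup\beta(t)/t=\infty$.*

*Proof.* If the upper limit is infinite, each $G_{x,y}$ exceeds 1 at arbitrarily large times $t$, and then exceeds $e^{-n}$ on $[t,t+1]$. So $I(y)=\infty$ for $y\notin U$, and Theorem 2 applies.

Otherwise $\beta(t)\le C(1+t)$. Let $f$ equal 1 at $y=(0,\dots,0)$, $1+\gamma$ at $(1,\dots,1)$ and 0 elsewhere. The function $A$ of Lemma 3 grows linearly and does not depend on $\gamma$. For small $\gamma>0$ the lemma shows that $y$ is asymptotically stable. ∎

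## 5 Finite Populations

### 5.1 Introduction and Notations

We fix $v(0)\in\Omega$ and three deterministic sequences:

- nonincreasing learning rates $\alpha_t\in(0,1)$ with $\sum\alpha_t=\infty$;
- nondecreasing population sizes $N_t\ge2$;
- nondecreasing selection pressures $\beta_t\in[0,\infty]$.

At step $t=0,1,\dots$, the algorithm draws $N_t$ independent individuals from $\mu_t=\mu_{v(t)}$. If $\beta_t<\infty$, the distribution $\nu_t$ gives each individual a weight proportional to $e^{\beta_tf}$. If $\beta_t=\infty$, it is the Dirac distribution at an individual chosen uniformly among the best ones. Then
$$v(t+1)=(1-\alpha_t)v(t)+\alpha_t\boldsymbol E_{\nu_t}(x).$$
This is the stochastic approximation of [2], and $\beta_t\equiv\infty$ is PBIL. We will use the growth condition
$$\sum_t\alpha_t\,e^{-\varepsilon\min(N_t,\beta_t)}<\infty\quad\text{for every }\varepsilon>0.\tag{R}$$
It holds if $\min(N_t,\beta_t)/\log t\to\infty$, and it implies $N_t\to\infty$ and $\beta_t\to\infty$.

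The memory is now given by $\pi_0=\mu_0$ and $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\nu_t$. With $\rho_t=\prod_{s<t}(1-\alpha_s)$, each ratio $\pi_t(x)/\rho_t$ is nondecreasing. The comparison with $\rho_t$ is also used in [3] and, for the two-armed bandit algorithm, by Lamberton, Pagès and Tarrès [10]. Note that $\rho_t\to0$ and $\sum\alpha_t\rho_t=1$.

Let $M_t(x,y)=\min(N_t,e^{\beta_tg(x,y)})$, with the convention $\infty\cdot0=0$. The role of $I(y)$ is taken by
$$T(y)=\sum_{x\in Q(y)}\sum_t\rho_t^{d(x,y)-1}\min\big(N_t\rho_t,\ \alpha_tM_t(x,y)\big).$$

We write $\boldsymbol P_t$ and $\boldsymbol E_t$ for probability and expectation given the steps before $t$. We use two theorems of Lévy [15]. By the zero-one law, $\boldsymbol P_t(B)\to1$ almost surely on $B$, for any event $B$ determined by the process. By the conditional Borel–Cantelli lemma, if $B_t$ is determined by the steps up to $t$, then $\sum\boldsymbol P_t(B_t)<\infty$ almost surely on the event that only finitely many $B_t$ occur.

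### 5.2 One Generation

Fix $y$, write $Q=Q(y)$, and set $V_t=\sum_{x\in Q}\mu_t(x)M_t(x,y)$. In the next lemma we drop the index $t$, write $M_x=M_t(x,y)$, and take expectations given the past.

**Lemma 5.**

*(a) For $x\in Q$, $\ \boldsymbol E\,\nu(Q)\ge\mu(x)M_x/(2+\mu(x)M_x)$.*

*(b) Let $x\in Q$, $V\le1/2$, $s>0$ and $u=\mu(x)\min(N,sM_x)$. Then*
$$\boldsymbol E\,\frac{s\nu(x)}{1+s\nu(x)}\ge(1-2V)\frac u{5+u},\qquad\boldsymbol P\Big(\nu(x)\ge\frac{M_x}{3N}\Big)\ge(1-2V)\big(1-e^{-N\mu(x)}\big).$$

*(c) With $m=\mu\{f\ge f(y)\}$, $\ \boldsymbol E\,\nu\{f<f(y)\}\le e^{-Nm/8}+2e^{-\delta\beta}/m$.*

*(d) Let $\mu(y)\ge1/2$. If $f(z)\ge f(y)$, then $\boldsymbol E\,\nu(z)\le2\mu(z)M_z$. If $f(z)<f(y)$, then $\boldsymbol E\,\nu(z)\le\mu(z)\big(2(1-\mu(y))+4e^{-\delta\beta}\big)$.*

*Proof.* Let $K_z$ be the number of copies of $z$ in the population, and give each copy the weight $b_z=e^{\beta g(z,y)}$. The individuals outside $Q$ have total weight at most $N$. If $K$ and $K'$ are binomial with parameters $(N,p)$ and $(N-1,p)$, and $a,b>0$, Jensen's inequality gives
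$$\boldsymbol E\,\frac K{a+bK}=Np\,\boldsymbol E\,\frac1{a+b+bK'}\ge\frac{Np}{a+b+bNp}.\tag{7}$$

(a) We have $\nu(Q)\ge K_xM_x/(N+K_xM_x)$, also when $\beta=\infty$. Apply (7) and $M_x\le N$.

(b) Let $\Gamma$ be the event that the individuals in $Q\setminus\{x\}$ have total weight at most $N$. For $\beta=\infty$ this means that there are none. The indicator of the complement of $\Gamma$ is at most $\sum_{z\in Q\setminus\{x\}}K_zM_z/N$. Since $\mu(x)\le V\le1/2$, we have $\boldsymbol E(K_z\mid K_x)\le2N\mu(z)$. Hence $\boldsymbol P(\Gamma\mid K_x)\ge1-2V$. On $\Gamma$,
$$\nu(x)\ge\frac{K_xM_x}{2N+K_xM_x}.$$
This is at least $M_x/(3N)$ when $K_x\ge1$, which proves the second inequality. It also gives $s\nu(x)/(1+s\nu(x))\ge sK_xM_x/(2N+(1+s)K_xM_x)$ on $\Gamma$. By (7), the expectation of the last fraction is at least the reciprocal of
$$1+\frac1s+\frac2{sM_x\mu(x)}+\frac1{sN\mu(x)}+\frac1{N\mu(x)} .$$
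As $M_x\mu(x)\le1$ and $M_x\le N$, this sum is at most $1+5/u$.

(c) By the Chernoff bound, with probability at least $1-e^{-Nm/8}$ there are at least $Nm/2$ individuals of value at least $f(y)$. In that case $\nu\{f<f(y)\}\le2e^{-\delta\beta}/m$.

(d) By symmetry, $\boldsymbol E\,\nu(z)$ equals $N\mu(z)$ times the expected share of the first individual, given that it is $z$. Let $K$ count the copies of $y$ among the other $N-1$ individuals. Then $\boldsymbol E\,(1+K)^{-1}\le1/(N\mu(y))\le2/N$. Given the population, the expected share is at most $\min(1,b_z/(1+K))$ if $f(z)\ge f(y)$, and at most $\mathbf 1_{K=0}+2b_z/(1+K)$ otherwise. Finally, $N\boldsymbol P(K=0)=N(1-\mu(y))^{N-1}\le2(1-\mu(y))$, because $N\ge2$ and $\mu(y)\ge1/2$. ∎

### 5.3 Trapping

**Lemma 6.** *Suppose that $T(y)<\infty$, that $y$ lies on no flat edge, and that $\sum\alpha_te^{-\delta\beta_t}<\infty$. Then $\boldsymbol P(v(t)\to y)>0$.*

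*Proof.* Let $Y_t=(1-\pi_t(y))/\rho_t$. Then $Y_0\le1$ and $Y_{t+1}-Y_t=\alpha_t\nu_t(S\setminus\{y\})/\rho_{t+1}$. Take $t_0$ with $2n\rho_{t_0}\le1/2$. If $t\ge t_0$ and $Y_t\le2$, Lemma 1 gives $1-\mu_t(y)\le2n\rho_t$ and $\mu_t(z)\le(2\rho_t)^{d(z,y)}$. A string contributes to the increment only if it is sampled, so
$$\boldsymbol E_t\min(1,Y_{t+1}-Y_t)\le\sum_{z\ne y}\min\Big(N_t\mu_t(z),\ \frac{\alpha_t\boldsymbol E_t\nu_t(z)}{(1-\alpha_0)\rho_t}\Big).$$
We bound the terms by Lemma 5(d).

- A better string contributes at most $C$ times its $t$th term in $T(y)$.
- A string of equal value is at distance at least 2, and contributes at most $C\alpha_t\rho_t$.
- A worse string contributes at most $C\alpha_t(\rho_t+e^{-\delta\beta_t})$.

These deterministic bounds are summable. Increase $t_0$ until their sum over $t\ge t_0$ is at most $1/2$.

With positive probability the first $t_0$ populations contain only $y$, and then $Y_{t_0}=Y_0\le1$. For $Y$ to exceed 2 afterwards, the sum of the truncated increments up to that time must reach 1. By Markov's inequality this has conditional probability at most $1/2$. If $Y_t\le2$ for all $t$, then $\pi_t(y)\to1$. ∎

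### 5.4 Escape

Throughout this subsection we assume (R).

**Lemma 7.** *Almost surely, there is a value $\lambda$ of $f$ such that $\pi_t\{f=\lambda\}\to1$.*

*Proof.* By Lemma 1, Lemma 5(c) and (R), the sum
$$\sum_t\alpha_t\,\nu_t\{f<\lambda\}\,\mathbf 1_{\pi_t\{f\ge\lambda\}\ge\varepsilon}$$
has finite expectation. So, almost surely, it is finite for every value $\lambda$ and every rational $\varepsilon>0$.

Let $\lambda$ be the largest value with $\limsup\pi_t\{f=\lambda\}>0$, and let $m_t=\pi_t\{f\ge\lambda\}$. Then
$$m_{t+1}=m_t+\alpha_t(1-m_t)-\alpha_t\nu_t\{f<\lambda\}.$$
Choose $\varepsilon$ with $2\varepsilon<\limsup m_t$. Take a time at which $m_t\ge2\varepsilon$ and the tail of the above sum is less than $\varepsilon$. By induction, $m_t\ge\varepsilon$ from then on. Hence $\sum\alpha_t\nu_t\{f<\lambda\}<\infty$, the sequence $m_t$ converges, and $\sum\alpha_t(1-m_t)<\infty$. Thus $m_t\to1$, while $\pi_t\{f>\lambda\}\to0$. ∎

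**Lemma 8.** *Fix $y$. Almost surely, $\pi_t(Q)\to0$ implies $V_t\to0$.*

*Proof.* Let $x\in Q$ and $\gamma>0$, and suppose that $\mu_\sigma(x)M_\sigma(x,y)\ge\gamma$ at some time $\sigma$. Let $\sigma'$ be the first time with $\rho_{\sigma'}\le\rho_\sigma/2$. For $\sigma\le t<\sigma'$, each factor of $\mu_t(x)$ is at least half its value at time $\sigma$. Lemma 5(a) then gives $\boldsymbol E_t\nu_t(Q)\ge\gamma'$, where $\gamma'=\gamma/(2^{n+1}+\gamma)$. Therefore
$$\boldsymbol E_\sigma\pi_{\sigma'}(Q)\ge\gamma'(1-\rho_{\sigma'}/\rho_\sigma)\ge\gamma'/2,\qquad\text{so}\qquad\boldsymbol P_\sigma\big(\pi_{\sigma'}(Q)\ge\gamma'/4\big)\ge\gamma'/4 .$$
Apply the zero-one law to the events $\{\pi_t(Q)<\gamma'/4\text{ for all }t\ge t_0\}$. Almost surely on each of them, there are only finitely many such times $\sigma$. ∎

The next lemma is the stochastic counterpart of Lemma 2.

**Lemma 9.** *Let $x\in Q=Q(y)$, $0<\varepsilon<1$, and let $k\ge d(x,y)$ be an integer. Let $\mathcal E$ be the event $\{\pi_t(Q)\to0\}$ if $k\ge2$, and the event $\{\pi_t(y)\to1\}$ if $k=1$. Almost surely on $\mathcal E$,*
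$$\sum_t\rho_t^{k-1}\min\big(N_t\rho_t,\ \alpha_tM_t(x,y)\big)\,\mathbf 1_{\pi_t(y)\ge\varepsilon}<\infty.\tag{8}$$

*Proof.* By Lemma 8, $V_t\to0$ almost surely on $\mathcal E$. Write $M_t=M_t(x,y)$ and
$$a_t=\pi_t(x),\qquad\Lambda_t=a_t^{k-1}\min(N_ta_t/\alpha_t,\ M_t),\qquad u_t=\pi_t(y)^n\alpha_t\Lambda_t .$$
We have $a_{t+1}=(1-\alpha_t)a_t(1+s\nu_t(x))$ with $s=\alpha_t/((1-\alpha_t)a_t)\ge\alpha_t/a_t$. Lemma 1 gives $\mu_t(x)\ge\pi_t(y)^na_t^k$, so $\mu_t(x)\min(N_t,sM_t)\ge u_t$. When $V_t\le1/2$, Lemma 5(b) yields
$$\boldsymbol E_t\frac{(1-\alpha_t)a_t}{a_{t+1}}\le1-(1-2V_t)\frac{u_t}{5+u_t}.\tag{9}$$

**A bound on $\Lambda_t$.** Put
$$\eta=\frac{(1-\alpha_0)^{n+1}}4,\qquad L=\frac{5(n+1)2^k}{2\eta\,\varepsilon^n}.$$
We claim that, almost surely on $\mathcal E$, only finitely many times $\sigma$ satisfy both $\pi_\sigma(y)\ge\varepsilon$ and $\Lambda_\sigma>L$.

Call a time $t$ *exceptional* if $V_t>\eta$, or if $k=1$ and $\pi_t(y)<\varepsilon$. Almost surely on $\mathcal E$ there are finitely many exceptional times. Given $\sigma$ as in the claim, define for $t\ge\sigma$
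$$h_t=(\rho_\sigma/\rho_t)^n,\qquad W_t=h_ta_\sigma/a_t .$$
Let $\tau$ be the first $t\ge\sigma$ which is exceptional or has $W_t>2$. It is finite, since $W_t\ge h_ta_\sigma\to\infty$.

Let $\sigma\le t<\tau$. Then $a_t\ge h_ta_\sigma/2$. As $N_t/\alpha_t$ and $M_t$ are nondecreasing, $\Lambda_t\ge2^{-k}h_t^{k-1}L$. Also $\pi_t(y)^n\ge\varepsilon^n/h_t$ in all cases, and $\pi_t(y)^n\ge\varepsilon^n$ if $k=1$. For every $k$ we thus have $u_t\ge2^{-k}\varepsilon^nL\alpha_t$.

The number $q=1-(1-\alpha_t)^{n+1}$ satisfies $q\le1-4\eta$ and $q\le(n+1)\alpha_t$. Hence $u_t(1-2\eta-q)\ge2\eta u_t\ge5q$, that is,
$$(1-2\eta)\frac{u_t}{5+u_t}\ge q .$$
By (9), $\boldsymbol E_tW_{t+1}\le W_t(1-q)(1-\alpha_t)^{-n-1}=W_t$.

So $W$ stopped at $\tau$ is a positive supermartingale starting at 1, and $\boldsymbol P_\sigma(W_\tau>2)\le1/2$. With conditional probability at least $1/2$, some time $t\ge\sigma$ is therefore exceptional. The claim follows from the zero-one law applied to the events "no time $t\ge t_0$ is exceptional".

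**The case $k\ge2$.** The sequence $Z_t=\rho_t/a_t$ is positive and nonincreasing. Call $t$ *good* if $\pi_t(y)\ge\varepsilon$, $\Lambda_t\le L$ and $V_t\le1/4$. At a good time, (9) and $a_t\ge a_0\rho_t$ give
$$\boldsymbol E_t(Z_t-Z_{t+1})\ge cZ_t\alpha_t\Lambda_t=c\rho_ta_t^{k-2}\min(N_ta_t,\alpha_tM_t)\ge ca_0^{k-1}\rho_t^{k-1}\min(N_t\rho_t,\alpha_tM_t).$$
The decrements of $Z$ sum to at most $Z_0$. So the part of (8) coming from good times has finite expectation. Almost surely on $\mathcal E$, all but finitely many times with $\pi_t(y)\ge\varepsilon$ are good.

**The case $k=1$.** We argue almost surely on $\mathcal E$. Since $M_t\to\infty$, the claim gives $N_ta_t/\alpha_t\le L$ for all large $t$. But $\nu_t(x)\ge M_t/(3N_t)$ implies $N_{t+1}a_{t+1}/\alpha_{t+1}\ge M_t/3$, so this inequality holds only finitely often. By Lemma 5(b) and the conditional Borel–Cantelli lemma, $\sum(1-e^{-N_t\mu_t(x)})<\infty$, whence $\sum N_t\mu_t(x)<\infty$. For large $t$ we have $\mu_t(x)\ge\varepsilon^na_0\rho_t$. Thus $\sum N_t\rho_t<\infty$, which implies (8). ∎

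### 5.5 Convergence Criteria

**Theorem 4.** *Assume (R), and let $v(0)$ be any point of $\Omega$.*

1. *Let $f$ be arbitrary. If $T(y)=\infty$, then $\boldsymbol P(v(t)\to y)=0$. If $T(y)<\infty$ and $y$ lies on no flat edge, then $\boldsymbol P(v(t)\to y)>0$.*
2. *Let $f$ be injective. Then $v(t)$ converges almost surely to a string, and the possible limits are exactly the strings with $T(y)<\infty$. In particular, the limit is almost surely the maximizer if and only if $T(y)=\infty$ for every other string $y$.*

*Proof.* If $T(y)=\infty$, choose $x\in Q(y)$ whose series diverges, and apply Lemma 9 with $k=d(x,y)$ and $\varepsilon=1/2$. The event $\{v(t)\to y\}$ is contained in $\mathcal E$ and the sum (8) diverges on it, so it has probability 0. The converse is Lemma 6. For injective $f$, Lemma 7 gives convergence to a string, and part 1 identifies the possible limits. ∎

For PBIL the criterion depends on $f$ through a single integer, and injectivity is needed only when that integer is 1. Let
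$$D=\max_{y\notin U}\ \min_{x\in Q(y)}d(x,y),\qquad\Sigma_k=\sum_tN_t\,\rho_t^{k-1}\min(\alpha_t,\rho_t).$$

**Theorem 5.** *Let $\beta_t\equiv\infty$, $U=\{x^*\}$ and $v(0)\in\Omega$.*

1. *Assume (R). If $\Sigma_{\max(D,2)}=\infty$, or if $f$ is injective and $\Sigma_D=\infty$, then $v(t)\to x^*$ almost surely.*
2. *If $f$ has no flat edge and $\Sigma_D<\infty$, then $v(t)$ converges to a non-optimal string with positive probability. This does not require (R).*

*Under (R), PBIL therefore converges almost surely to the maximizer of every function with a unique maximizer if and only if $\Sigma_n=\infty$.*

*Proof.* Here $M_t(x,y)=N_t$ for $x\in Q(y)$, so $T(y)=\sum_{x\in Q(y)}\Sigma_{d(x,y)}$. Moreover $\Sigma_k$ is nonincreasing in $k$.

1. The injective case follows from Theorem 4. Otherwise let $k=\max(D,2)$ and fix a value $\lambda<f(x^*)$. Each $y$ with $f(y)=\lambda$ has a better string within distance $k$. Apply Lemma 9 to each such pair, with $\varepsilon=2^{-n-1}$. On the event $\{\pi_t\{f=\lambda\}\to1\}$, for all large $t$ at least one of these $y$ has $\pi_t(y)\ge\varepsilon$. If this event had positive probability, adding the sums (8) would give $\Sigma_k<\infty$. So the value in Lemma 7 is almost surely $f(x^*)$.

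2. A string $y$ attaining the maximum in the definition of $D$ has $T(y)<\infty$. Apply Lemma 6.

For the last assertion, $\max(D,2)\le n$ always holds, and the jump function of width $n$ has $D=n$ and no flat edge. ∎

Consider, for instance, a function with a unique maximizer, no flat edge and $D\ge2$. Theorem 5 gives the following exact thresholds, where $0<a\le1$ and $\gamma>0$. Condition (R) holds in each case.

| Learning rate $\alpha_t$ | Order of $N_t$ | Almost sure convergence to $x^*$ if and only if |
|---|---|---|
| constant $\alpha$ | $e^{\gamma t}$ | $\gamma\ge-D\log(1-\alpha)$ |
| $a/(t+2)$ | $t^\gamma$ | $\gamma\ge a(D-1)$ |
| $1/((t+2)\log(t+2))$ | $(\log t)^\gamma$ | $\gamma\ge D-1$ |

## 6 Other Convergence Issues

Flat edges do not affect the sufficient conditions in Theorem 3, or in Theorem 5 when $D\ge2$, but they can affect necessity. For $n=2$, let $f$ equal 1 at $(1,1)$ and 0 elsewhere. Then $c^*=1$, and yet every interior solution of (1) converges to $(1,1)$ for constant $\beta>0$. We have not determined the critical schedule of an individual function with flat edges. Corollary 1 and the last assertion of Theorem 5 show that our conditions remain exact over the whole class of functions with a unique maximizer.

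Part 2 of Theorem 3 gives an open set of failing initial points, which need not contain the center of the box. The stochastic results hold for each initial point in $\Omega$, the center included. All our results are asymptotic, and none bounds the running time.

## 7 Conclusion

The local maxima which trap selection learning at constant pressure lose their stability under annealing, at a threshold given by Hamming distances and differences of values. Once all non-optimal strings are past this threshold, the system converges globally. Whereas simulated annealing must be cooled slowly enough, selection learning must be cooled fast enough, because selection has to amplify better strings before the Bernoulli distribution forgets them. With finite populations the same competition gives an exact trade-off between learning rate, selection pressure and population size. It would be interesting to find what replaces the Hamming distance for distributions with chain or tree dependencies.
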